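# Spot-Checking the Optimizer in Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation lets a curator train a private model with any optimizer, provided that the returned point has a small gradient. Testing this condition takes a pass over all $n$ samples. We ask how many samples the curator has to read if the optimizer is not trusted at all.**

**For Lipschitz convex losses in $p$ dimensions, we give an algorithm whose released model is $(\epsilon,\delta)$-differentially private whatever the optimizer does. When the optimizer is honest and supplies partial sums of its gradients, the curator attains the optimal population risk while reading $O(\sqrt{np\log(1/\delta)})$ samples. The best previous verification procedure at near-optimal risk checks $n$ gradients. More generally, $O(\sqrt{p\log(1/\delta)}/\alpha)$ reads suffice for any normalized excess risk $\alpha$ above the optimal rate. We prove that this is tight up to logarithmic factors when $\epsilon\le1$, $p\gtrsim\log n$ and $\delta\lesssim 1/(n\log n)$, even for smooth losses and with unlimited communication.**

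## I. Introduction

Training is often delegated to software or hardware that the owner of the data cannot audit. This is a difficulty for differential privacy (DP) [1]. An optimizer that sees the data can shift its answer in a way that encodes a sample, or can fail exactly when that sample is present.

### A. The Cost of Checking an Off-the-Shelf Optimizer

Iyengar et al. [2] proposed Approximate Minima Perturbation (AMP), which treats the optimizer as a black box. AMP accepts any point at which a randomly perturbed objective has a small gradient, and adds noise to cover the remaining error. Its privacy thus rests on a condition that the curator can test.

The test, however, uses $n$ gradient evaluations. For smooth losses, $n$ evaluations already suffice to train a private model with optimal population risk [3], so checking costs as much as training. Moreover, the test does not tell the curator what to release when the optimizer fails. This leads to our question: *how many samples must a curator read in order to use an untrusted optimizer safely?*

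### B. Our Approach

We ask the optimizer to attach a binary tree of partial gradient averages to its answer, and we check random paths in this tree. The optimizer can still cheat slightly. But the probability of getting away with a shift decays exponentially in the size of the shift. With enough checks, this decay cancels the Gaussian likelihood ratio that the shift creates, so cheating makes almost no output more likely. When a check fails, the curator does the work itself and supplies the missing probability mass. The optimizer therefore controls the curator's running time, but has almost no effect on the distribution of the model.

### C. Main Contributions

In this summary, risk is measured in units of $LR$, where $L$ is the Lipschitz constant and $R$ bounds the norm of the comparator. We take $\epsilon\le1$ and $\delta\le1/n$.

- **An algorithm.** Spot-Checked Minima Perturbation is private for every optimizer, and needs no smoothness (Theorem 1). With an honest optimizer, it has excess risk $O(\alpha)$ after $O(\sqrt{p\log(1/\delta)}/\alpha)$ reads, for every $\alpha$ down to the optimal private rate (Theorem 2). At the optimal population risk, this is $O(\min\{\sqrt{np\log(1/\delta)},\,\epsilon n\})$ reads.
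- **A lower bound.** For $p\gtrsim\log n$, $\delta\lesssim1/(n\log n)$ and $\alpha$ below a constant, any curator that is private for every optimizer needs $\Omega(\sqrt p/(\alpha\log^2n))$ reads. For $\sqrt p/n\le\alpha\lesssim1/\sqrt p$, it needs $\Omega(\sqrt p/\alpha)$ (Theorem 3). This holds even if the optimizer may send the curator a claimed copy of the entire dataset.

## II. Related Work

Objective and output perturbation were developed in [4], and AMP [2] extends the former to inexact solvers. The optimal empirical and population risks were determined in [5], [6]. Our outer loop is the phased regularization of Feldman, Koren and Talwar [3].

The closest work is by Bell et al. [7]. They certify a version of that method, with near-optimal risk for differentiable losses, by verifying $n$ gradients. Against a dishonest prover, their $\delta$ grows with the probability of an abort. We reduce the number of verified gradients to $\tilde O(\sqrt{np})$, and our repair step removes the dependence on aborts. Their protocol also hides the data from the verifier, which we do not attempt, since our verifier is the curator. Ge et al. [8] recompute randomly chosen iterations of private training in trusted hardware. Privacy for every behavior of an optimization oracle was studied by Neel, Roth and Wu [9] for computationally hard problems.

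Without an optimizer's help, Menart and Nikolov [10] show that smooth private optimization needs $\tilde\Omega(\sqrt p/\alpha+\min\{1/\alpha^2,n\})$ gradient evaluations. Our results show that untrusted help removes the second term and cannot remove the first.

We borrow three techniques. Checking a sum along random paths comes from proofs of proximity [11], [12]. Sampling from a residual distribution after a rejection is the device of speculative decoding [13]. Our lower bound is a fingerprinting argument [14], [15], and its hard instance is built from the tree-structured noise of [16].

## III. Preliminaries

A dataset is $D=(d_1,\dots,d_n)$, and neighboring datasets differ in one sample. The loss $\ell(\cdot;d)$ is convex and $L$-Lipschitz on $\mathbb R^p$ in the Euclidean norm, and $\nabla\ell$ is a fixed choice of subgradient. For $B\subseteq[n]$, let $\mathcal L_B(\theta)=\frac1{|B|}\sum_{i\in B}\ell(\theta;d_i)$. The empirical risk is $\mathcal L(\theta;D)=\mathcal L_{[n]}(\theta)$, and the population risk is $\mathcal L(\theta;P)=\mathbb E_{d\sim P}\,\ell(\theta;d)$.

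An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and measurable sets $S$.

**The model:** A trusted *curator* $\mathcal A$ has random access to $D$, and each access to a sample is a *read*. An *optimizer* $O$ is an arbitrary randomized, stateful strategy that knows $D$ and communicates only with the curator. It cannot predict the curator's coins, or alter a reply after writing it. The curator may inspect just part of a reply, and a reply that misses its deadline is empty. We assume exact real arithmetic.

**Definition 1** (cf. [9])**.** *A curator $\mathcal A$ is robustly $(\epsilon,\delta)$-DP if $D\mapsto\mathcal A^O(D)$ is $(\epsilon,\delta)$-DP for every optimizer $O$.*

We use the following standard facts.

**Fact 1** ([17], [18])**.** *Let $\epsilon\le1$. An adaptive composition of Gaussian mechanisms, with ratios $\mu_j$ of sensitivity to noise standard deviation, is $(\epsilon,\delta)$-DP if $(\sum_j\mu_j^2)^{1/2}<\epsilon/\sqrt{2\ln(1.25/\delta)}$.*

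**Fact 2** ([19], [20])**.** *Let $w^*=\arg\min_w\{\mathcal L_B(w)+\frac\lambda2\|w-\theta'\|^2\}$. Then $w^*$ is 1-Lipschitz in $\theta'$, and replacing one sample moves it by at most $2L/(\lambda|B|)$. If the samples in $B$ are i.i.d. from $P$ and independent of $\theta'$, then $\mathbb E[\mathcal L(w^*;P)-\mathcal L_B(w^*)]\le2L^2/(\lambda|B|)$.*

We write $\phi_x$ for the density of $\mathcal N(x,\sigma^2I_p)$. The total variation (TV) distance between $\phi_x$ and $\phi_y$ is at most $\|x-y\|/(2\sigma)$.

## IV. Spot-Checked Minima Perturbation

### A. Certificates and the Algorithm

Consider the objective $\mathcal L_B(w)+\frac\lambda2\|w-\theta'\|^2$ and tolerances $\gamma,r>0$. A *certificate* consists of:

- a point $w$ and an integer $T\ge1$;
- a label $g_v\in\mathbb R^p$ for each node $v$ of a fixed balanced binary tree with leaf set $B\times[T]$;
- a point $w_{i,t}$ for each leaf $(i,t)$.

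The curator clips each label to norm at most $L$ when inspecting it. An internal node is *faulty* if its label is not the average of its children's labels, weighted by their numbers of leaves. A leaf $(i,t)$ is faulty unless $\|w_{i,t}-w\|\le r$ and its label is $\nabla\ell(w_{i,t};d_i)$.

A leaf is *clean* if there is no faulty node on its path to the root, endpoints included. Let $\rho$ be the fraction of leaves that are not clean. Testing one leaf takes one read, one gradient evaluation, and $O(p\log(nT))$ arithmetic operations.

The certificate is *admissible* if $\|g_{\rm root}+\lambda(w-\theta')\|\le\gamma$, and *valid* if in addition $\rho=0$. An optimizer is *honest* if it always returns a valid certificate.

For differentiable losses, one can take $T=1$ and $w_{i,1}=w$. Any solver that meets a gradient-norm tolerance, as in AMP, then becomes honest after one extra pass to record the tree. For non-smooth losses, subgradient descent produces a valid certificate in time polynomial in $n,p,1/\alpha$ and $1/\delta$ (Lemma A.1).

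---

**Algorithm 1: Spot-Checked Minima Perturbation**

**Input:** Dataset $D$, Lipschitz constant $L$, radius $R$, accuracy $\alpha\in(0,\frac12]$, and $\delta\in(0,1)$.

Set $K=\lceil\log_4(1/\alpha)\rceil$ and $\theta_0=0$. In *empirical mode*, let $B_j=[n]$. In *population mode*, which requires $\alpha\ge1/\sqrt n$, let $B_1,\dots,B_K$ be fixed disjoint sets with $|B_j|=\lfloor n/2^j\rfloor$.

**for** $j=1$ to $K$ **do**

1. Set
$$\lambda_j=\frac{8^j\alpha L}R,\qquad s_j=\frac{2^j\alpha}{\sqrt p},\qquad \sigma_j=\frac{Ls_j}{\lambda_j},\qquad \eta_j=\frac{\delta}{20\cdot2^j},$$
$$\gamma_j=\frac{Ls_j\eta_j}2,\qquad r_j=\frac{Ls_j^2\eta_j^2}{8\lambda_j},\qquad m_j=\Big\lceil\frac{2\sqrt{2\ln(1/\eta_j)}}{s_j}\Big\rceil.$$
2. Request a certificate for $\mathcal L_{B_j}(w)+\frac{\lambda_j}2\|w-\theta_{j-1}\|^2$ with tolerances $\gamma_j,r_j$.
3. *Check.* If it is admissible, test $m_j$ independent uniform leaves. If all are clean, draw $\theta_j\sim\mathcal N(w,\sigma_j^2I_p)$ and end the phase.
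4. *Repair.* Otherwise, compute a valid certificate by Lemma A.1, and call its point $w^\circ$. If the optimizer's certificate was admissible, compute its $\rho$ and set $q=(1-\rho)^{m_j}$. If not, set $q=0$. Draw $\theta_j$ from the density proportional to $(\phi_{w^\circ}-q\phi_w)_+$, where $\sigma=\sigma_j$.

**Output** $\theta_K$.

---

The draw in Step 4 can be made by rejection sampling from $\phi_{w^\circ}$. This takes at most $1/(1-q)$ proposals in expectation, and Step 4 is reached with probability $1-q$. In population mode we have $2^K\le2/\sqrt\alpha\le n$, and hence $|B_j|\ge n/2^{j+1}$.

Let $\mathcal M$ be the *ideal mechanism*, which in every phase draws $\theta_j\sim\mathcal N(w_j^*,\sigma_j^2I_p)$ around the exact minimizer $w_j^*$ of the objective in Step 2.

### B. Privacy

**Theorem 1** (Privacy guarantee)**.** *For every dataset $D$ and every optimizer, the output of Algorithm 1 is within TV distance $\delta/8$ of $\mathcal M(D)$. If $\epsilon\le1$ and*
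$$\alpha\ge\frac{6\sqrt{p\ln(2.5/\delta)}}{n\epsilon},\tag{1}$$
*then Algorithm 1 is robustly $(\epsilon,\delta)$-DP.*

We first analyze a single phase, dropping the index $j$ and writing $\theta'=\theta_{j-1}$. The first lemma shows that a large shift requires many unclean leaves.

**Lemma IV.1.** *Every admissible certificate satisfies $\|w-w^*\|\le(2\rho/s+\eta)\sigma$.*

*Proof.* By optimality of $w^*$, there are subgradients $b_i\in\partial\ell(w^*;d_i)$, $i\in B$, with average $-\lambda(w^*-\theta')$. For a clean leaf, let $\tilde g_{i,t}$ be its own label. For any other leaf, let $\tilde g_{i,t}$ be the label of the highest faulty node on its path. Expanding the root label through the non-faulty nodes shows that $g_{\rm root}$ is the average of the $\tilde g_{i,t}$. Therefore,
$$g_{\rm root}+\lambda(w-\theta')=\lambda(w-w^*)+\frac1{|B|T}\sum_{i,t}(\tilde g_{i,t}-b_i).\tag{2}$$

Let $x=\|w-w^*\|$. We always have $\|\tilde g_{i,t}-b_i\|\le2L$. At a clean leaf, monotonicity of subgradients gives $\langle\tilde g_{i,t}-b_i,w_{i,t}-w^*\rangle\ge0$, and so $\langle\tilde g_{i,t}-b_i,w-w^*\rangle\ge-2Lr$. Taking the inner product of (2) with $w-w^*$, we get
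$$\gamma x\ge\lambda x^2-2Lr-2L\rho x.$$
Thus $x\le(2L\rho+\gamma)/\lambda+\sqrt{2Lr/\lambda}$. The lemma follows because $L/\lambda=\sigma/s$ and $\gamma/\lambda=\sqrt{2Lr/\lambda}=\eta\sigma/2$. □

Next, we show that a shifted Gaussian, discounted exponentially in the shift, lies almost entirely below the unshifted one.

**Lemma IV.2.** *Let $t=\|x-y\|/\sigma$, $z\ge0$, and $0\le q\le e^{-tz}$. Then $\int(q\phi_x-\phi_y)_+\le e^{-z^2/2}$.*

*Proof.* The case $t=0$ is immediate. Otherwise, let $X=\langle\theta-y,x-y\rangle/(t\sigma^2)$. Then $\phi_x(\theta)/\phi_y(\theta)=e^{tX-t^2/2}$, and $X\sim\mathcal N(t,1)$ under $\phi_x$. The integrand vanishes unless $X>z+t/2$, so the integral is at most
$$e^{-tz}\Pr[\mathcal N(0,1)>z-t/2].$$
For $t\le2z$, this is at most $e^{-tz-(z-t/2)^2/2}=e^{-(z+t/2)^2/2}$. For $t>2z$, it is at most $e^{-2z^2}$. □

**Lemma IV.3.** *Conditioned on any history and any reply in Step 2, the output of the phase is within TV distance $5\eta/2$ of $\phi_{w^*}$.*

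*Proof.* The point $w^\circ$ is determined by the objective, whether or not Step 4 is executed. By Lemma IV.1, $\|w^\circ-w^*\|\le\eta\sigma$. It therefore suffices to show that the output is within TV distance $2\eta$ of $\phi_{w^\circ}$. For a reply that is not admissible, the output has exactly this density.

For an admissible reply, Lemma IV.1 gives $\|w-w^\circ\|\le(2\rho/s+2\eta)\sigma$. Choose $w'$ on the segment between these points such that
$$t:=\|w'-w^\circ\|/\sigma\le2\rho/s\quad\text{and}\quad\|w-w'\|\le2\eta\sigma.$$
Let $z=\sqrt{2\ln(1/\eta)}$. The check passes with probability $q\le e^{-\rho m}\le e^{-tz}$. By Lemma IV.2,
$$\Delta:=\int(q\phi_w-\phi_{w^\circ})_+\le\int(\phi_w-\phi_{w'})_++\int(q\phi_{w'}-\phi_{w^\circ})_+\le2\eta.$$

The normalizing constant in Step 4 is $\int(\phi_{w^\circ}-q\phi_w)_+=1-q+\Delta\ge1-q$. Hence the density $f$ of the output satisfies
$$f\le q\phi_w+(\phi_{w^\circ}-q\phi_w)_+=\max\{q\phi_w,\phi_{w^\circ}\}.$$
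Its TV distance from $\phi_{w^\circ}$ is $\int(f-\phi_{w^\circ})_+\le\Delta$. □

*Proof of Theorem 1.* By Lemma IV.3, we can couple Algorithm 1 with $\mathcal M$ phase by phase so that they disagree with probability at most $\sum_j5\eta_j/2\le\delta/8$.

By Fact 2, phase $j$ of $\mathcal M$ is a Gaussian mechanism with $\mu_j\le2/(s_j|B_j|)$. In empirical mode, $(\sum_j\mu_j^2)^{1/2}\le2\sqrt p/(n\alpha)$. In population mode, each sample is used in at most one phase, and $\mu_j\le4\sqrt p/(n\alpha)$. In both cases, (1) and Fact 1 show that $\mathcal M$ is $(\epsilon,\delta/2)$-DP. Passing to Algorithm 1 adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second parameter. □

### C. Utility and Number of Reads

**Theorem 2** (Utility guarantee)**.** *With an honest optimizer, Algorithm 1 never reaches Step 4, and makes at most*
$$K+\frac{3\sqrt{p\ln(80/\delta)}}\alpha$$
*reads and gradient evaluations. Moreover, for every fixed $\hat\theta$ with $\|\hat\theta\|\le R$:*

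1. *in empirical mode, $\mathbb E\,\mathcal L(\theta_K;D)-\mathcal L(\hat\theta;D)\le(9\alpha+\delta)LR$;*
2. *in population mode with $D\sim P^n$, $\mathbb E\,\mathcal L(\theta_K;P)-\mathcal L(\hat\theta;P)\le(11\alpha+\delta)LR$.*

*The same risk bounds hold for $\mathcal M$.*

The proof is in the Appendix. Now let $\alpha$ be the larger of $1/\sqrt n$ and the right side of (1). If this exceeds $\frac12$, the curator can simply output $0$.

**Corollary 1.** *For $\epsilon\le1$ and $\delta\le1/n$, there is a robustly $(\epsilon,\delta)$-DP curator that, with an honest optimizer, has expected excess population risk*
$$O\Big(LR\Big(\frac1{\sqrt n}+\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}\Big)\Big)$$
*and makes $O(\min\{\sqrt{np\log(1/\delta)},\,\epsilon n\})$ reads.*

## V. A Lower Bound on the Number of Reads

### A. Statement and Setup

Let $\Pi$ denote projection onto the unit ball. Let $\psi$ be the Huber function, with $\psi(x)=x^2/2$ for $0\le x\le\frac12$ and $\psi(x)=x/2-1/8$ for $x>\frac12$. For samples $d\in\mathbb R^p$ with $\|d\|\le\frac12$, define
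$$\ell(\theta;d)=-\langle d,\theta\rangle+\psi(\|\theta-\Pi\theta\|).\tag{3}$$
This loss is convex, 1-Lipschitz and 1-smooth.

Let $\bar d$ be the empirical or population mean of the samples. For $0\le a\le\frac12$, we have $\psi(x)-ax\ge-a^2/2$, with equality at $x=a$. Hence the minimum risk is $-\|\bar d\|-\|\bar d\|^2/2$, it is attained within radius $R=3/2$, and
$$\text{excess risk of }\theta\ \ge\ \|\bar d\|-\langle\bar d,\Pi\theta\rangle.\tag{4}$$

**Theorem 3** (Lower bound)**.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $p\ge C\log n$, $\epsilon\le1$, $\delta\le c/(n\log n)$ and $0<\alpha\le c$. Let $\mathcal A$ be robustly $(\epsilon,\delta)$-DP. Suppose that for some optimizer $O$ and every dataset, with probability at least $\frac12$, $\mathcal A^O$ makes at most $m$ reads and has excess empirical risk at most $\alpha$ for the loss (3). Then:*

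*(a) $m\ge c\sqrt p/(\alpha\log^2n)$;*

*(b) if $\sqrt p/n\le\alpha\le c/\sqrt p$, then $m\ge c\sqrt p/\alpha$.*

*The same conclusions hold if the assumption is made instead for the excess population risk, for every $P$ and $D\sim P^n$.*

There is no restriction on computation, communication or the number of rounds. By Markov's inequality, the theorem also applies to guarantees in expectation.

We use privacy only through the following consequence. Let $M_D$ be the distribution of $\mathcal A^O(D)$. For every optimizer $O'$, every $D'$ equal to or neighboring $D$, and every measurable $S\subseteq\mathbb R^p$,
$$\Pr[\mathcal A^{O'}(D')\in S]\le8M_D(S)+4\delta.\tag{5}$$
For $D'\ne D$, apply Definition 1 to the optimizer that acts as $O'$ on $D'$ and as $O$ on all other datasets. For $D'=D$, pass through a neighbor, and use $e^2\le8$ and $1+e\le4$.

The next lemma says that an unread set of samples, however large, is protected as well as a single sample.

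**Lemma V.1.** *Fix $G\subseteq[n]$. Let $D$ be a random dataset, and let $W\sim\mathcal N(0,\kappa^2I_p)$ be independent of $(d_k)_{k\notin G}$. Run $\theta=\mathcal A^O(D)$ with fresh coins. Then for $\tau\ge0$,*
$$\Pr[\langle\Pi\theta,W\rangle>\tau\kappa\text{ and no sample in }G\text{ is read}]\le8e^{-\tau^2/2}+4\delta.$$
*If $|G|\le1$, the condition on reads can be dropped.*

*Proof.* Fix $D$ and $W$, and let $S=\{\theta:\langle\Pi\theta,W\rangle>\tau\kappa\}$. Let $D^G$ be $D$ with the samples in $G$ replaced by $0$. Let $O'$ be the optimizer that ignores the true dataset and acts as $O$ would on $D$.

With the same coins, the runs $\mathcal A^O(D)$ and $\mathcal A^{O'}(D^G)$ coincide until a sample in $G$ is read. By (5), the probability of the event is therefore at most $8M_{D^G}(S)+4\delta$. If $|G|\le1$, then (5) gives this bound for $\Pr[\mathcal A^O(D)\in S]$ directly.

Now average over $D$ and $W$. A draw from $M_{D^G}$ is independent of $W$, and its projection has norm at most 1. Hence $\mathbb E\,M_{D^G}(S)\le e^{-\tau^2/2}$. □

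### B. The Hard Distribution

To use Lemma V.1, we need data in which large groups of samples have test statistics with about the same variance as a single sample. We obtain this by clustering the samples at every scale.

Take a balanced binary tree with leaf set $[N]$, and identify each node with its set of leaves. Every path from the root has at most $h=\lceil\log_2N\rceil+1$ nodes. Draw $z_v\sim\mathcal N(0,I_p)$ for each node $v$, and $u\sim\mathcal N(0,\nu^2I_p)$, all independently. Set
$$x_i=\sum_{v\ni i}z_v,\qquad y_i=x_i-\frac1N\sum_{k}x_k+u.$$
The mean of the $y_i$ is $u$.

**Lemma V.2.** *There are random vectors $W_v\sim\mathcal N(0,\kappa_v^2I_p)$, one for each node, such that:*

1. *$W_v$ is independent of $(y_i)_{i\notin v}$;*
2. *$\sum_{v\in\mathcal P}W_v=u/\nu^2$ for every partition $\mathcal P$ of $[N]$ into nodes;*
3. *$\kappa_v\le1+|v|/(N\nu)$, and $\kappa_{\rm root}=1/\nu$.*

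*Proof.* The $p$ coordinates are i.i.d., so we may take $p=1$. Write $y=A\xi$, where $\xi=((z_v)_v,u/\nu)$ is a standard Gaussian vector. Let $\xi^v$ correspond to the values $z_v=1$ and $u=|v|/N$, with all other entries zero. Then $A\xi^v=\mathbf 1_v$, the indicator vector of $v$. Applying this to the leaves shows that $A$ is onto, so $\Sigma=AA^\top$ is invertible.

Define $W_v=\mathbf 1_v^\top\Sigma^{-1}y$. This is the unique linear function of $y$ whose covariance with $y$ is $\mathbf 1_v$. Since the variables are jointly Gaussian, the first claim follows.

The variable $u/\nu^2$ is linear in $y$, and has covariance 1 with each $y_i$. It therefore equals $W_{\rm root}$, which gives $\kappa_{\rm root}=1/\nu$. Linearity in $\mathbf 1_v$ gives the second claim.

Finally, $A^\top\Sigma^{-1}A$ is an orthogonal projection, so
$$\kappa_v^2=(\xi^v)^\top A^\top\Sigma^{-1}A\,\xi^v\le\|\xi^v\|^2=1+\Big(\frac{|v|}{N\nu}\Big)^2.\qquad\square$$

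*Proof of Theorem 3(a).* Let $N=n$ for empirical risk, and $N=n^3$ for population risk. Set $\nu=32\alpha\sqrt h$ and $\tau=2\sqrt{\ln n}$. Let $a_i$ be $y_i/(8\sqrt{hp})$, clipped to norm at most $\frac12$.

The dataset is $d_k=a_{\iota(k)}$. For empirical risk, $\iota$ is the identity. For population risk, the values $\iota(k)$ are independent and uniform in $[N]$, so that $P$ is uniform on $a_1,\dots,a_N$. The map $\iota$ is injective with probability at least $1-1/n$.

*Accuracy forces correlation with $u$.* For $\alpha\le1/32$, each coordinate of $y_i$ has variance at most $2h+\nu^2\le3h$. Gaussian concentration gives $\Pr[\|y_i\|>4\sqrt{hp}]\le e^{-p/2}$. Since $p\ge C\log n$, with probability at least $0.95$ the map $\iota$ is injective, no $a_i$ is clipped, and $\|u\|\ge\nu\sqrt p/2$. In that case, $\bar d=u/(8\sqrt{hp})$ has norm at least $2\alpha$. By (4), excess risk at most $\alpha$ then implies
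$$\langle\Pi\theta,u\rangle\ge\|u\|/2\ge\nu\sqrt p/4.\tag{6}$$

*Privacy limits correlation with each $W_v$.* Fix an injective $\iota$. Call a node *relevant* if it is the root, or if its parent contains a leaf in the image of $\iota$. There are at most $3nh$ relevant nodes. Apply Lemma V.1 to each of them, with $G=\iota^{-1}(v)$ and $W=W_v$. Except with probability $3nh(8n^{-2}+4\delta)\le0.05$, every relevant node $v$ that is a leaf or is unread satisfies
$$\langle\Pi\theta,W_v\rangle\le\tau\kappa_v.\tag{7}$$

*Combining the two.* With probability at least $0.4$, a run makes at most $m$ reads and satisfies both (6) and (7). Fix such a run. Partition $[N]$ into the leaves that were read and the maximal unread nodes. All the parts are relevant.

If some leaf was read, each maximal unread node is the sibling of a node on the path to a read leaf. There are then at most $mh$ parts, and Lemma V.2 gives $\sum_v\kappa_v\le mh+1/\nu$. If no leaf was read, the only part is the root, and the same bound holds. Therefore,
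$$\frac{\sqrt p}{4\nu}\le\frac{\langle\Pi\theta,u\rangle}{\nu^2}=\sum_v\langle\Pi\theta,W_v\rangle\le\tau\Big(mh+\frac1\nu\Big).$$
For large $C$ we have $\sqrt p\ge8\tau$, and so
$$m\ge\frac{\sqrt p}{8\nu\tau h}=\frac{\sqrt p}{256\,\alpha\tau h^{3/2}}=\Omega\Big(\frac{\sqrt p}{\alpha\log^2n}\Big).\qquad\square$$

Part (b) uses a single level of clusters, and is proved in the Appendix.

### C. Discussion

**For large low-dimensional datasets, about $\sqrt{np}$ reads are necessary and sufficient.** Take a constant $\epsilon\le1$, $\delta=1/n^2$ as in [2], and $C\log n\le p=o(n/\log n)$. By Corollary 1 and Theorem 3(b), the number of reads needed for the optimal risk $O(1/\sqrt n)$ lies between $\Omega(\sqrt{np})$ and $O(\sqrt{np\log n})$. An unaided curator needs $\Omega(n)$ reads for this risk, even without privacy.

**The guarantee covers the model and not the running time.** A dishonest optimizer can force a repair, in which case the curator solves the problem itself. Whether this happened must be hidden from observers.

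**The curator may reject instead of repairing.** If Step 4 is replaced by an abort, the read bound of Theorem 2 holds for every optimizer. By Theorem 1, each set $S$ of models is then released with probability at most $\Pr[\mathcal M(D)\in S]+\delta/8$, although the abort itself can carry information. Under (1), this variant satisfies (5) with $M_D$ the law of $\mathcal M(D)$. Our proof of Theorem 3 applies to every curator that satisfies (5) for some family of distributions $M_D$, so the variant is also nearly optimal.

**The lower bound counts all trusted access to the data.** It does not preclude cheaper verification against a trusted cryptographic digest. Computing such a digest reads every sample.

## VI. Conclusion

We have shown that a curator can release a private convex model using an arbitrary optimizer, and that $\tilde O(\sqrt p/\alpha)$ reads suffice whenever the optimizer is honest. Under the conditions of Theorem 3, no protocol improves on this by more than logarithmic factors. We leave open the exact logarithmic factors, and a finite-precision implementation.

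## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] R. Iyengar, J. P. Near, D. Song, O. Thakkar, A. Thakurta, and L. Wang, "Towards practical differentially private convex optimization," in *IEEE S&P*, 2019.

[3] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *STOC*, 2020.

[4] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, 2011.

[5] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *FOCS*, 2014.

[6] R. Bassily, V. Feldman, K. Talwar, and A. Thakurta, "Private stochastic convex optimization with optimal rates," in *NeurIPS*, 2019.

[7] Z. R. Bell, A. Thudi, O. Franzese-McLaughlin, N. Papernot, and S. Goldwasser, "Efficient public verification of private ML via regularization," in *ICML*, 2026. arXiv:2512.04008.

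[8] L. Ge, W. Qu, W. Feng, Y. Zeng, J. Zhang, X. Wang, and W. Dong, "Towards TEE-certified DP: Verifiable differentially private training on legacy GPUs," arXiv:2609.20532, 2026.

[9] S. Neel, A. Roth, and Z. S. Wu, "How to use heuristics for differential privacy," in *FOCS*, 2019.

[10] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," preprint, 2025.

[11] F. Ergün, R. Kumar, and R. Rubinfeld, "Fast approximate probabilistically checkable proofs," *Information and Computation*, 2004.

[12] G. N. Rothblum, S. Vadhan, and A. Wigderson, "Interactive proofs of proximity: Delegating computation in sublinear time," in *STOC*, 2013.

[13] Y. Leviathan, M. Kalman, and Y. Matias, "Fast inference from transformers via speculative decoding," in *ICML*, 2023.

[14] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

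[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[16] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[17] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *Journal of the Royal Statistical Society, Series B*, 2022.

[18] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[19] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 1965.

[20] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, ch. 13. Cambridge University Press, 2014.

## Appendix

### A. Omitted Proofs

We first show that valid certificates can be computed without smoothness.

**Lemma A.1.** *In each phase, a valid certificate can be computed deterministically with $|B|\cdot{\rm poly}(p,1/\alpha,1/\delta)$ subgradient evaluations and arithmetic operations.*

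*Proof.* Since $s\le2$ and $\eta\le1$, we have $\lambda r\le\gamma/2\le L/2$. Let $\beta=\lambda r^2/(16L^2)$, so that $\beta\lambda\le\frac12$. Starting from $v_0=\theta'$, iterate
$$v_{t+1}=v_t-\beta G_t,\qquad G_t=\frac1{|B|}\sum_{i\in B}\nabla\ell(v_t;d_i)+\lambda(v_t-\theta').$$
By induction, $\|v_t-\theta'\|\le L/\lambda$, and so $\|G_t\|\le2L$. Strong convexity gives $\langle G_t,v_t-w^*\rangle\ge\lambda\|v_t-w^*\|^2$. Hence
$$\|v_{t+1}-w^*\|^2\le(1-2\beta\lambda)\|v_t-w^*\|^2+4\beta^2L^2.$$
As $\|v_0-w^*\|\le L/\lambda$, it follows that
$$\|v_t-w^*\|^2\le(1-2\beta\lambda)^tL^2/\lambda^2+r^2/8.$$
Thus, from some time $t_0={\rm poly}(1/(s\eta))$ onward, all iterates lie within $r/2$ of $w^*$.

Take $T=\lceil2r/(\beta\gamma)\rceil$, $w=v_{t_0}$, and $w_{i,t}=v_{t_0+t}$, and label the tree correctly. No node is faulty. The average of $G_{t_0+1},\dots,G_{t_0+T}$ telescopes, and has norm at most $r/(\beta T)\le\gamma/2$. It differs from $g_{\rm root}+\lambda(w-\theta')$ by at most $\lambda r\le\gamma/2$, so the certificate is admissible. Finally, $T={\rm poly}(1/(s\eta))$, and $1/(s\eta)=20\sqrt p/(\alpha\delta)$. □

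*Proof of Theorem 2.* A valid certificate passes every check, so the number of reads is $\sum_jm_j$. By Jensen's inequality and $\sum_{j\ge1}j2^{-j}=2$,
$$\sum_{j=1}^Km_j\le K+\frac{2\sqrt p}\alpha\sum_{j\ge1}2^{-j}\sqrt{2\ln(20\cdot2^j/\delta)}\le K+\frac{2\sqrt{2p\ln(80/\delta)}}\alpha.$$

Next, we bound the risk of $\mathcal M$, following the localization argument of [3]. Put $w_0^*=\hat\theta$. Since $\sigma_j=4^{-j}R/\sqrt p$, we have $\mathbb E\|\theta_j-w_j^*\|^2\le16^{-j}R^2$ for all $j\ge0$. The optimality of $w_j^*$ gives
$$\mathbb E[\mathcal L_{B_j}(w_j^*)-\mathcal L_{B_j}(w_{j-1}^*)]\le\frac{\lambda_j}2\,\mathbb E\|w_{j-1}^*-\theta_{j-1}\|^2\le8\cdot2^{-j}\alpha LR.\tag{8}$$
In empirical mode, these inequalities telescope to at most $8\alpha LR$. Passing from $w_K^*$ to $\theta_K$ costs at most $4^{-K}LR\le\alpha LR$.

In population mode, $\theta_{j-1}$ and $w_{j-1}^*$ are independent of the samples in $B_j$. By Fact 2, (8) holds for $\mathcal L(\cdot;P)$ with the additional term
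$$\frac{2L^2}{\lambda_j|B_j|}\le\frac{4^{1-j}LR}{\alpha n}\le4^{1-j}\alpha LR.$$
These terms sum to less than $2\alpha LR$, so the total is at most $11\alpha LR$.

Finally, run Algorithm 1 and $\mathcal M$ with the same Gaussian noise. The exact minimizer is 1-Lipschitz in the previous iterate, and a valid certificate has its point within $\eta_j\sigma_j$ of the exact minimizer by Lemma IV.1. The two outputs therefore differ by at most $\sum_j\eta_j\sigma_j\le\delta R$, which changes the risk by at most $\delta LR$. □

*Proof of Theorem 3(b).* Let $\nu=64\alpha$ and $N=\lfloor\sqrt p/(48\nu)\rfloor$. For suitable $c$ and $C$, the assumptions give $p\le N\le n$, $\nu\le1$ and $N\nu\ge1$.

Draw independent $z_1,\dots,z_N\sim\mathcal N(0,I_p)$ and $u\sim\mathcal N(0,\nu^2I_p)$, and let $\bar z$ be the mean of the $z_i$. Set
$$y_i=z_i-\bar z+u,\qquad W_i=z_i-\bar z+\frac u{N\nu^2}.$$
For $k\ne i$, the covariance of $W_i$ and $y_k$ in each coordinate is $-1/N+1/N=0$. Thus $W_i$ is independent of $(y_k)_{k\ne i}$. Its variance per coordinate is at most 2.

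Let $a_i$ be $y_i/(8\sqrt p)$, clipped to norm at most $\frac12$. For empirical risk, the dataset contains $\lfloor n/N\rfloor$ copies of each $a_i$, padded with zeros. For population risk, $P$ is uniform on $a_1,\dots,a_N$. In either case, *cluster $i$* is the set of positions assigned to $a_i$. The clusters are independent of the Gaussian vectors.

With probability at least $0.95$, no $a_i$ is clipped, $\|u\|\ge\nu\sqrt p/2$, and the matrix with rows $z_i-\bar z$ has operator norm at most $3\sqrt N$. The last bound is the standard estimate for an $N\times p$ Gaussian matrix with $p\le N$, as centering cannot increase the norm. On this event, $\bar d$ is a positive multiple of $u$ with norm at least $\|u\|/(16\sqrt p)\ge2\alpha$. An accurate output therefore satisfies (6), and so
$$\frac{\langle\Pi\theta,u\rangle}{N\nu^2}\ge\frac{\sqrt p}{4N\nu}\ge12.$$
We also have $\sum_i\langle\Pi\theta,z_i-\bar z\rangle^2\le9N$, so at most $N/4$ of these inner products have absolute value 6 or more. Hence $\langle\Pi\theta,W_i\rangle>6$ for at least $3N/4$ clusters.

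By Lemma V.1, the probability that a given cluster is unread and satisfies this inequality is at most $8e^{-9}+4\delta\le0.01$. By Markov's inequality, there are at most $N/4$ such clusters, except with probability $0.04$. With positive probability, therefore, a run makes at most $m$ reads and yet reads from at least $N/2$ clusters. This gives $m\ge N/2=\Omega(\sqrt p/\alpha)$. □
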